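# The Barrier Between Memories in the $q$-State Potts–Hopfield Model: Finitely Many Patterns Suffice, Exponentially Many Can Be Needed

Claude

*Autonomous unpublished manuscript*

At low load, the free energy of the Potts–Hopfield model does not depend on the number $p$ of stored patterns. We determine how far this extends to the free energy barrier between two memories. For every $q\geqslant3$ and every positive temperature below the critical one, the barrier is exactly constant from a finite value $p^*$ of $p$ on. We then compute $p^*$ as $q\to\infty$, for rescaled inverse temperatures $b$ with $\ln q\ll b\leqslant e^{o(q)}$. It equals $2$ for $b\leqslant 2q-1$. For $b\geqslant 2q+1$ it is exponentially large, and we find it up to a power of $b$. In particular, $\ln p^*=\pi q^2/6+O(\ln b)$ for $b\geqslant\pi q^2/3$. For $N$ neurons and $p=o(N)$, the barrier is the exponential rate of the lifetime of a memory.

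**KEY WORDS:** Neural networks; Potts models; metastability; saddle points; Khinchin inequalities.

## 1. INTRODUCTION

This paper is concerned with the passage from one memory to another in the Potts–Hopfield model of ref. 16. There are $N$ neurons, each taking a color in $\mathscr S=\{1,\dots,q\}$, and $p$ patterns whose entries $\xi_i^\mu$ are independent and uniform on $\mathscr S$. As in ref. 11, the overlaps and the energy of $\sigma\in\mathscr S^N$ are

$$m^\mu(\sigma)=\frac1N\sum_{i=1}^N\Big[\delta(\xi_i^\mu,\sigma_i)-\frac1q\Big],\qquad H(\sigma)=-\frac N2\Big(\frac q{q-1}\Big)^2\sum_{\mu=1}^pm^\mu(\sigma)^2\tag{1.1}$$

The Gibbs measure $\mathscr G$ is proportional to $e^{-\beta H}$. We assume throughout that

$$q\geqslant3,\qquad b\equiv\frac{q\beta}{q-1}>\beta^c\equiv\frac{2(q-1)}{q-2}\ln(q-1)\tag{1.2}$$

Gayrard (ref. 11) treated $p\leqslant\alpha\ln N/\ln q$ with $\alpha<1$. She proved that the free energy, and the overlap with a pattern selected by a small field, converge to their Curie–Weiss–Potts values. These limits are the same whether two patterns are stored or infinitely many. She also pointed out that the dynamics depends on more than the global minima of the free energy functional.

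The first quantity beyond the global minima is the height $\Gamma_p$ of the mountain pass between two of them. It is nonincreasing in $p$, and we call its limit $\Gamma_\infty$. We ask whether some finite number of patterns already gives $\Gamma_\infty$, and if so, what the least such number $p^*=p^*(q,b)$ is.

For $q=2$, the results of ref. 11 were extended to $p=o(N)$ in ref. 7. Bovier and Gayrard (ref. 6) proved a large deviation principle for the overlaps in that regime. Their rate function contains a supremum over all finite numbers of patterns, which is left unevaluated. Metastability for $q=2$ is studied in refs. 2 and 18 by the methods of ref. 5. Reference 18 gives sharp transition times for fixed $p$ in terms of the relevant saddle points, without locating them. Mixtures of patterns are analyzed in refs. 1 and 12 for binary neurons and in ref. 4 for Potts neurons. For the Potts network, the existence of energy barriers is proved in ref. 10, and the case $p=1$ is understood in detail (see ref. 17 and its references). We know of no earlier work that shows $p^*$ to be finite or determines its size.

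The paper is arranged as follows. Section 2 defines the barrier. In Section 3 we prove that $p^*\leqslant e^{Cb}$ under (1.2) alone (Theorem 1). In Sections 4 and 5 we let $q\to\infty$ with $b/\ln q\to\infty$ and $\ln b=o(q)$. We locate the mountain pass for every $p$. We then show (Theorem 2) that $p^*=2$ if $b\leqslant2q-1$, while for $b\geqslant2q+1$

$$\ln p^*=\varphi+O(\ln b),\qquad\varphi=\begin{cases}b-\dfrac{3b^2}{2\pi q^2}&\text{if }b\leqslant\pi q^2/3\\[2mm]\dfrac{\pi q^2}6&\text{if }b\geqslant\pi q^2/3\end{cases}\tag{1.3}$$

Thus $p^*$ rises from $2$ to $e^{2q+O(\ln q)}$ as $b$ crosses an interval of length two, and the exponential bound of Theorem 1 cannot be improved in general. In Section 6 we return to the network, with $q,b$ fixed and $p=o(N)$. We show that a memory lasts for a time $e^{N\Gamma_p+o(N)}$ (Theorem 3). In the large-$q$ regime above, a tie between the two largest overlaps has Gibbs probability $e^{-N\Gamma_p+o(N)}$ (Theorem 4).

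The mechanism is the following. Halfway between two memories, most neurons hesitate between two colors. At low temperature it pays to settle these choices by a vote of the other patterns. A vote of $n$ patterns does worse than its Gaussian limit by a fourth-order term proportional to $1/n$. It does better by a third-order term proportional to $A/\sqrt n$, where $A$ is the probability that three independent samples of one neuron show three different colors. The best $n$ is therefore about $A^{-2}$. The number $A$ is positive for $q\geqslant3$, but can be exponentially small. It vanishes for $q=2$, and we make no claim about that case.

## 2. THE FREE ENERGY FUNCTIONAL

Put $\kappa=1-1/q$ and $\lambda=b/\kappa$, so that $-\beta H=\lambda N|m|^2/2$. Here $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

In Sections 2–5, $\xi^1,\xi^2,\dots$ are independent uniform colors, the values of the patterns at one site. Let $\chi(\gamma)\in\mathbb R^q$ have components $\delta(\gamma,\cdot)-1/q$. For $x\in\mathbb R^p$ and $h\in\mathbb R^q$ set

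$$h(x)=\sum_\mu x_\mu\chi(\xi^\mu),\qquad L(h)=\ln\sum_\gamma e^{h_\gamma},\qquad\rho_\gamma(h)=e^{h_\gamma-L(h)}$$

$$\Psi(x)=\mathbb E\,L(h(x))-\frac{|x|^2}{2\lambda}\tag{2.1}$$

Up to sign and normalization, $\Psi$ is the free energy functional in the variable $x=\lambda m$ (see Section 6). Equilibrium states are its *maxima*. It is unchanged by permuting coordinates or appending zeros.

We have $\mathbb E|h(x)|^2=\kappa|x|^2$. With $\rho=\rho(h(x))$,

$$\nabla\Psi(x)=M-x/\lambda,\qquad M_\mu=\mathbb E\rho_{\xi^\mu}-1/q,\qquad\theta\cdot M=\mathbb E\langle\rho,h(\theta)\rangle\tag{2.2}$$

Since $\sum_\gamma(\rho_\gamma-1/q)^2\leqslant\kappa$, we get $|M|\leqslant\kappa$. Hence $\Psi$ is Lipschitz on balls, uniformly in $p$, and decreases radially outside $\{|x|\leqslant b\}$. From $L(h)\geqslant h_{\xi^1}$ we get

$$\Psi(x)\geqslant\kappa\big(x_1-|x|^2/2b\big)\tag{2.3}$$

The derivatives of $L$ are joint cumulants under $\rho$. We will use the bounds

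$$|D^jL[k_1,\dots,k_j]|\leqslant C\prod_i\|k_i\|_\infty\quad(j\leqslant4),\qquad\rho_\gamma(h+k)\leqslant e^{2\|k\|_\infty}\rho_\gamma(h)\tag{2.4}$$

We recall the solution of the Curie–Weiss–Potts model (ref. 9). Write $\mathrm{Ent}(z)=-\sum z_\gamma\ln z_\gamma$. Under (1.2), the function $b|z|^2/2+\mathrm{Ent}(z)$ has exactly $q$ maximizers among probability vectors, namely $q^{-1}\mathbf 1+s_0\chi(\gamma)$ for $\gamma\in\mathscr S$. Here $s_0\in[\frac{q-2}{q-1},1)$ is the largest root of $s=(1-e^{-bs})/(1+(q-1)e^{-bs})$. The next lemma is Lemma 4.5 of ref. 11 in our variables.

**Lemma 2.1.** The maximum $\Psi_{\max}$ of $\Psi$ does not depend on $p$. It is attained exactly at the points $x^\mu=bs_0e_\mu$, where $e_1,\dots,e_p$ is the standard basis.

*Proof.* We have $\Psi(x)=\mathbb E\psi(h(x))$, where $\psi(h)=L(h)-|h|^2/2b$. Since $L(h)=\max_z[\langle z,h\rangle+\mathrm{Ent}(z)]$, the maximizers of $\psi$ on $\{\sum h_\gamma=0\}$ are the $q$ vectors $bs_0\chi(\gamma)$. The field $h(x^\mu)$ takes only these values, so the same holds for any maximizer $x$.

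If $x$ has two nonzero coordinates, $h(x)$ takes more than $q$ values. If it has one, that coordinate must be $bs_0$, because the $\chi(\gamma)$ are pairwise nonparallel. ∎

We define

$$c_p=\sup_\omega\min_t\Psi(\omega(t)),\qquad\Gamma_p=\Psi_{\max}-c_p\qquad(p\geqslant2)\tag{2.5}$$

where $\omega$ ranges over continuous paths in $\mathbb R^p$ from $x^1$ to $x^2$. Finally, $\Gamma_\infty=\inf_p\Gamma_p$ and $p^*=\inf\{p\geqslant2:\Gamma_p=\Gamma_\infty\}$.

## 3. FINITELY MANY PATTERNS SUFFICE

Let $A(x)$ be the averaged probability that three independent samples from $\rho=\rho(h(x))$ are all different:

$$A(x)=6\,\mathbb E\sum_{\gamma<\gamma'<\gamma''}\rho_\gamma\rho_{\gamma'}\rho_{\gamma''}=\mathbb E\Big[1-3\sum_\gamma\rho_\gamma^2+2\sum_\gamma\rho_\gamma^3\Big]$$

Let $\chi$ be an independent copy of $\chi(\xi^1)$. The third cumulant of the indicator of $\gamma$ is $\rho_\gamma-3\rho_\gamma^2+2\rho_\gamma^3$. Averaging over $\gamma$ gives

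$$\mathbb E\,D^3L(h(x))[\chi,\chi,\chi]=A(x)/q>0\tag{3.1}$$

This yields a local Schur convexity in the squares of the small coordinates. Comparisons of this type go back to Eaton (ref. 8).

**Lemma 3.1.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $z\in\mathbb R^n$ and $0<\delta\leqslant c_1A(z)/q$. Then:

(i) $\Psi(z,u,v)\geqslant\Psi(z,-u,v)$ for $0\leqslant u\leqslant\delta$ and $|v|\leqslant\delta$.

(ii) In the region $0\leqslant v\leqslant u\leqslant\delta$, the function $\Psi(z,u,v)$ increases strictly with $u$ along each circle $u^2+v^2=\text{const}$.

*Proof.* Neither operation changes the quadratic term, so we consider $F(u,v)=\mathbb EL(h(z)+u\chi+v\chi')$, with $\chi'$ a further independent copy. Since $\chi$ is centered, $\partial_uF(0,v)=0$. Thus $\partial_uF=u\,k(u,v)$ and, by symmetry, $\partial_vF=v\,k(v,u)$, where

$$k(u,v)=\int_0^1\mathbb E\,D^2L(h(z)+tu\chi+v\chi')[\chi,\chi]\,dt$$

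By (3.1), (2.4) and $\mathbb E\chi'=0$, on $[-\delta,\delta]^2$ we have

$$\partial_uk=\frac{A(z)}{2q}+O(\delta),\qquad\partial_vk=O(\delta)$$

For small $c_1$ this gives $\partial_uk>|\partial_vk|$. Then

$$F(u,v)-F(-u,v)=\int_0^ut\,[k(t,v)-k(-t,v)]\,dt\geqslant0$$

which is (i). Along a circle, $dF/d(u^2)=[k(u,v)-k(v,u)]/2$, and this is positive for $u>v$. ∎

To handle whole paths, we need to merge small coordinates in a way that is continuous in $x$.

**Lemma 3.2.** There are an integer $2\leqslant K\leqslant e^{Cb}$ and, for each $p$, a continuous map $\Pi:\{x\in\mathbb R^p:|x|\leqslant b\}\to\mathbb R^{3K}$ such that $\Psi(\Pi x)\geqslant\Psi(x)$ and $\Pi x^1=x^1$. The first two coordinates of $\Pi x$ are the two largest of the positive parts $x_\mu^+$.

*Proof.* Let $|z|\leqslant b$. With probability at least $1/2$ we have $|h(z)|\leqslant\sqrt2b$, and then every $\rho_\gamma\geqslant e^{-2b}/q$. Hence $A(z)\geqslant e^{-6b}/9$. Put $\delta=c_1e^{-6b}/9q$ and $K=\lceil b^2/\delta^2\rceil$. Since $b\geqslant\max(2,\ln q)$, we have $K\leqslant e^{Cb}$.

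Let $u_1\geqslant u_2\geqslant\cdots$ and $v_1\geqslant v_2\geqslant\cdots$ be the decreasing rearrangements of $(x_\mu^+)$ and $(x_\mu^-)$, padded with zeros. They are continuous in $x$, and $u_j,v_j\leqslant\delta$ for $j>K$. Let $B=\sum_{j>K}(u_j^2+v_j^2)\leqslant K\delta^2$ and define

$$\Pi x=(u_1,\dots,u_K,-v_1,\dots,-v_K,w_1,\dots,w_K),\qquad w_j=\min\Big\{\delta,\sqrt{(B-(j-1)\delta^2)^+}\Big\}$$

Only the inequality needs proof. Make the coordinates $-v_j$, $j>K$, positive one at a time. Then, as long as two of the coordinates with $j>K$ lie in $(0,\delta)$, move them along their circle until the smaller reaches $0$ or the larger reaches $\delta$. The norm never changes, so Lemma 3.1 applies at each step and $\Psi$ does not decrease. After finitely many steps we reach $\Pi x$, up to order and zeros. ∎

**Theorem 1.** For all $q\geqslant3$ and $b>\beta^c$ we have $p^*\leqslant e^{Cb}$ and $\Gamma_\infty>0$.

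*Proof.* Take a path from $x^1$ to $x^2$ in $\mathbb R^p$. Project it radially into $\{|x|\leqslant b\}$, stop it when first $x_1=\max_{\mu\neq1}x_\mu$, and apply $\Pi$. The new path starts at $x^1$ and ends at a point of $\mathbb R^{3K}$ whose first two coordinates agree. Continue it to $x^2$ by its mirror image under the exchange of these coordinates.

None of these steps lowers the minimum of $\Psi$. Hence $c_{3K}\geqslant c_p$ for all $p$, that is, $p^*\leqslant3K$. Finally, $\Gamma_{3K}>0$ because $x^1$ is an isolated maximizer in $\mathbb R^{3K}$. ∎

## 4. THE MOUNTAIN PASS FOR LARGE $q$

In this section and the next, $b=b(q)$ and

$$q\to\infty,\qquad b/\ln q\to\infty,\qquad\ln b=o(q)\tag{4.1}$$

All statements are for large $q$ and are uniform in $p\geqslant2$. We call a quantity *negligible* if it is $O(e^{-c\min(b,q)})$. By (4.1), it remains so after multiplication by fixed powers of $b$ and $q$.

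Let $T_p$ be the maximum of $\Psi$ on the set

$$\mathscr T_p=\{x\in\mathbb R^p:x_1=x_2=\max_\mu x_\mu\}$$

We call the maximizers *transition states*. Every path from $x^1$ to $x^2$ meets a permuted copy of $\mathscr T_p$, so $c_p\leqslant T_p$. We will show that equality holds.

For a point $(a,a,y)$ we write

$$g=h(0,0,y),\qquad s^2=|y|^2/q,\qquad S=g_1-g_2,\qquad U_\gamma=g_\gamma-\frac{g_1+g_2}2$$

We let $\eta$ be the mass that $\rho(h(a,a,y))$ gives to the colors outside $\{\xi^1,\xi^2\}$. The field $g$ is independent of $(\xi^1,\xi^2)$ and has exchangeable components. On the event $\xi^1\neq\xi^2$ we may therefore take $\xi^1=1$ and $\xi^2=2$. Note that

$$\eta\leqslant qe^{-a/2}\quad\text{if }\|g\|_\infty\leqslant a/4\tag{4.2}$$

Also, for every $\theta$,

$$\mathbb E\|h(\theta)\|_\infty^4\leqslant\sum_\gamma\mathbb Eh_\gamma(\theta)^4\leqslant\sum_\mu\theta_\mu^4+\frac{3|\theta|^4}q\leqslant2|\theta|^4\tag{4.3}$$

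**Lemma 4.1.** Every transition state $x=(a,a,y)$ is a critical point of $\Psi$. It satisfies $\Psi(x)=b/4+o(b)$ and

$$\frac b2-o(b)\leqslant a\leqslant\frac b2,\qquad s\leqslant\frac{Cb}q,\qquad\mathbb P(\|g\|_\infty>a/4)\leqslant e^{-cq}$$

*Proof.* Within $\mathscr T_p$, the nonmaximal coordinates can be varied freely, and the maximal ones can be varied together. By symmetry the partial derivatives in the maximal coordinates are equal. Hence $x$ is critical, so $x=\lambda M$ and

$$\Psi(x)=\lambda|M|^2/2+\mathbb E\,\mathrm{Ent}(\rho)=\lambda|M|^2/2+o(b)$$

Applying (2.3) at $(b/2,b/2,0)$ gives $\Psi(x)\geqslant\kappa b/4$. Thus $|M|^2\geqslant1/2-o(1)$.

Let $I=\{\mu:M_\mu>q^{-1/8}\}$, so that $|I|\leqslant q^{1/4}$. Let $\theta$ be $M$ with the coordinates in $I$ set to zero. Since $M_\mu\geqslant-1/q$, we have $\|\theta\|_\infty\leqslant q^{-1/8}$. By (2.2) and (4.3),

$$|\theta|^2=\theta\cdot M\leqslant\mathbb E\|h(\theta)\|_\infty=o(1)$$

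The sum $\sum_{\mu\in I}\rho_{\xi^\mu}$ is at most one plus the number of pairs in $I$ with equal colors. Therefore $\sum_IM_\mu\leqslant1+|I|^2/q$, and so $|M|^2\leqslant M_1+o(1)$. On the other hand,

$$2M_1=\mathbb E(\rho_{\xi^1}+\rho_{\xi^2})-2/q\leqslant\kappa$$

It follows that $M_1$ and $|M|^2$ both tend to $1/2$. This proves the claims on $a$ and $\Psi(x)$, and shows that $u\equiv|y|/\lambda=o(1)$.

We now improve the last bound, assuming $y\neq0$. By (4.2) and (4.3), $\mathbb E\eta\leqslant qe^{-a/2}+Cu^4$. Take $\theta=(0,0,y)/|y|$ in (2.2). Then

$$u\leqslant\mathbb E|h_{\xi^1}(\theta)|+\mathbb E|h_{\xi^2}(\theta)|+\mathbb E\,\eta|h(\theta)|\leqslant\frac2{\sqrt q}+\sqrt q\,e^{-a/4}+Cu^2$$

Hence $u\leqslant3/\sqrt q$, which gives $s\leqslant Cb/q$ and $\mathbb E\eta\leqslant C/q^2$.

For $\mu\geqslant3$ we have $0\leqslant M_\mu+1/q\leqslant2/q+\mathbb E\eta$, so $\|y\|_\infty\leqslant Cb/q$. Choose $t=\pm cq/b$ with $|t|\,\|y\|_\infty\leqslant1$. Then $\mathbb Ee^{tg_\gamma}\leqslant e^{t^2s^2}\leqslant C$. Markov's inequality and a union bound over $\gamma$ finish the proof. ∎

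Next we compare $S$ with $\sqrt2sX$, where $X$ is standard normal. We use Haagerup's Fourier method (ref. 13); see ref. 14 for variables with an atom at zero. Put

$$\ell(u)=\ln\cosh(u/2),\qquad\Delta(y)=\mathbb E\ell(\sqrt2sX)-\mathbb E\ell(S),\qquad Q=\sum_\mu y_\mu^4$$

**Lemma 4.2.** For $q\geqslant24$, all $y$ and all $u>0$,

$$\mathbb P(|S|\leqslant u)\geqslant c\min(1,u/s),\qquad\frac{cQ}{q(1+|y|)^3}\leqslant\Delta(y)\leqslant CQ\tag{4.4}$$

*Proof.* Let $r=2/q\leqslant1/12$ and $v=1-\cos t$. We have $t^2/2\geqslant v+v^2/6$, by the series of $\arcsin^2$, and $\ln(1-rv)\geqslant-rv-r^2v^2$. Hence

$$\ln(1-rv)\geqslant-rt^2/2+rv^2/12$$

Since $\mathbb E\cos tS=\prod_\mu[1-r(1-\cos ty_\mu)]$, we obtain $\mathbb E\cos tS\geqslant e^{-t^2s^2}$ for all $t$. For $|t|\leqslant1/(1+|y|)$ the difference of the two sides is at least $ct^4Q/q$.

The function $(1-|\cdot|/u)^+$ has a nonnegative Fourier transform. Its mean at $S$ is therefore at least its mean at $\sqrt2sX$, which gives the first claim. The lower bound on $\Delta$ follows from the representation

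$$\ell(u)=\int_0^\infty\frac{1-\cos tu}{t\sinh\pi t}\,dt$$

For the upper bound, replace the summands of $S$ one at a time by Gaussians of the same variance. The first three moments agree and $\ell''''$ is bounded. ∎

**Proposition 4.3.** For all $p\geqslant2$ we have $c_p=T_p$.

*Proof.* Let $x=(a,a,y)$ be a transition state. By symmetry it suffices to join $x$ to $x^1$ within $\{\Psi\geqslant\Psi(x)\}$. We first follow $x(t)=(a+t,a-t,y)$ for $0\leqslant t\leqslant a$. By (2.2),

$$\frac d{dt}\Psi(x(t))=\kappa\Big[\mathbb ED_w(t+S/2)-\frac{2t}b\Big],\qquad D_w(u)=\frac{\sinh u}{\cosh u+w},\qquad w=\frac12\sum_{\gamma\geqslant3}e^{U_\gamma-a}$$

The function $D_w$ is odd and increasing, and $D_w'\geqslant c$ on $[-2,2]$ if $w\leqslant1$. The pairs $(S,w)$ and $(-S,w)$ have the same law. Therefore

$$\begin{aligned}\mathbb ED_w(t+S/2)&=\tfrac12\mathbb E[D_w(S/2+t)-D_w(S/2-t)]\\&\geqslant c\min(t,1)\,\mathbb P\big(|S|\leqslant2\max(t,1),\ w\leqslant1\big)\\&\geqslant c\min(1,t,t/s)\end{aligned}$$

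In the last step we used (4.4) and the bound $\mathbb P(w>1)\leqslant e^{-cq}=o(1/(1+s))$ from Lemma 4.1. Since $1+s=o(b)$, the derivative is nonnegative for $t\leqslant c_0b$, with an absolute constant $c_0\in(0,1/4)$.

For $c_0b\leqslant t\leqslant a$, (2.3) gives

$$\Psi(x(t))\geqslant b/4+t(1-t/b)-o(b)>\Psi(x)$$

Finally, the segment from $x(a)$ to $x^1$ stays within distance $o(b)$ of $be_1$. On it, (2.3) gives $\Psi\geqslant b/2-o(b)$. ∎

## 5. THE NUMBER OF PATTERNS NEEDED

Define

$$W(s)=\mathbb E\ell(\sqrt2sX)-\frac{qs^2}{2b},\qquad W_*=\max_{s\geqslant0}W(s)$$

**Theorem 2.** Assume (4.1). For all large $q$ the following holds.

(i) If $b\leqslant2q-1$, then $p^*=2$, and every transition state has the form $(a,a,0,\dots,0)$.

(ii) If $b\geqslant2q+1$, then, with $\varphi$ as in (1.3),

$$b^{-C}e^\varphi\leqslant p^*\leqslant b^Ce^\varphi$$

For $p\geqslant p^*$, the number of nonzero coordinates of every transition state obeys the same bounds. Moreover,

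$$\frac{b^{-C}}p\leqslant\Gamma_p-\Gamma_\infty\leqslant\frac{b^C}p\qquad\text{for }2\leqslant p\leqslant b^{-C}e^\varphi\tag{5.1}$$

and

$$\Gamma_\infty=\kappa\,(b/4-\ln2-W_*)+O(e^{-cq})\tag{5.2}$$

*Remark.* In case (ii) we have $\varphi\geqslant q$, so $\ln b=o(\varphi)$ and $\ln p^*\sim\varphi$.

*Proof of Theorem 2(i).* Let $(a,a,y)$ be a transition state and put $f(t)=\Psi(a,a,ty)$ for $0\leqslant t\leqslant1$. Then $f'(0)=0$ and $f''(t)=\mathbb E\,\mathrm{Var}_\rho(g)-\kappa|y|^2/b$, with $\rho$ and $\eta$ now taken at $(a,a,ty)$. Centering $g$ at $(g_{\xi^1}+g_{\xi^2})/2$ gives

$$\mathrm{Var}_\rho(g)\leqslant\tfrac14(g_{\xi^1}-g_{\xi^2})^2+4\eta\|g\|_\infty^2$$

By (4.3),

$$f''(t)\leqslant|y|^2\Big[\kappa\Big(\frac1{2q}-\frac1b\Big)+C(\mathbb E\eta)^{1/2}\Big]$$

Here $1/b-1/2q\geqslant1/4q^2$, while $\mathbb E\eta$ is negligible by (4.2) and Lemma 4.1. If $y\neq0$ we would get $f(1)<f(0)$, which contradicts maximality. Hence $T_p=T_2$, and Proposition 4.3 gives $p^*=2$. ∎

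From now on $b\geqslant2q+1$. Separating the cases $\xi^1\neq\xi^2$ and $\xi^1=\xi^2$ in (2.1) gives the identity

$$\Psi(a,a,y)=\kappa\Big[\frac b4-\frac{(a-b/2)^2}b+\ln2+W(s)-\Delta(y)\Big]+R,\qquad R=-\mathbb E\ln(1-\eta)\geqslant0\tag{5.3}$$

Let $\Psi_G(a,s)$ be the value of $\Psi(a,a,y)$ when $g$ is replaced by a centered Gaussian vector with the same covariance. It satisfies (5.3) with $\Delta=0$ and its own remainder $R_G\geqslant0$. By the central limit theorem, it is the limit of $\Psi(a,a,y)$ when $y$ has $n\to\infty$ equal coordinates and $s$ is fixed. Writing $T_\infty=\sup_pT_p$, we thus have

$$T_\infty\geqslant\Psi_G(a,s)\quad(a>0),\qquad T_\infty\geqslant\kappa(b/4+\ln2+W_*)\tag{5.4}$$

The next lemma shows that one exponent governs both $R-R_G$ and $A$. For $a,s>0$ put

$$Y=\sum_\mu|y_\mu|^3,\qquad V=\mathrm{Var}\,U_3=\frac{3s^2}2,\qquad J=\max_{0\leqslant t\leqslant1}\Big(ta-\frac{t^2V}2\Big)$$

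**Lemma 5.1.** (i) If $Y\leqslant1$, then

$$|\Psi(a,a,y)-\Psi_G(a,s)+\kappa\Delta(y)|\leqslant Cqe^{-J}Y$$

(ii) If $a\geqslant b/3$, $s\leqslant Cb/q$ and $Y$ is negligible, then $A(a,a,y)\geqslant b^{-C}e^{-J}$.

*Proof.* Let $t=\min(1,a/V)$ be the maximizer in $J$. For $\alpha\in\mathbb R^q$ with $\sum\alpha_\gamma=0$ and $\|\alpha\|_\infty\leqslant2$, Taylor's formula gives

$$\ln\mathbb Ee^{\langle\alpha,g\rangle}=s^2|\alpha|^2/2+O(Y)\tag{5.5}$$

Call a field *hybrid* if it is obtained from $g$ by omitting some summands and replacing some others by Gaussians of the same covariance. The upper bound in (5.5) holds for all hybrid fields.

(i) If $\xi^1=1$ and $\xi^2=2$, then for $\gamma\geqslant3$

$$\rho_\gamma\leqslant\min(1,e^{U_\gamma-a})\leqslant e^{t(U_\gamma-a)}$$

If $\xi^1=\xi^2=1$, then similarly $\rho_\gamma\leqslant e^{t(g_\gamma-g_1-2a)/2}$ for $\gamma\geqslant2$. By (5.5), both bounds have mean at most $Ce^{-J}$. Thus $\mathbb E\eta\leqslant Cqe^{-J}$ for every hybrid field.

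View $-\ln(1-\eta)$ as a function of the field. Its third derivative in a direction $k$ is the difference between the third cumulants of $k$ under $\rho$ and under $\rho$ conditioned on $\{\xi^1,\xi^2\}$. These measures are at total variation distance $\eta$, so the derivative is at most $C\eta\|k\|_\infty^3$ in modulus.

Now replace the summands of $g$ by Gaussians one at a time. At each step, expand to second order around the hybrid field in which the current summand is omitted. The terms of order at most two cancel. If $k$ is $y_\mu\chi(\xi^\mu)$ or its Gaussian version, then

$$\mathbb E\|k\|_\infty^3e^{2\|k\|_\infty}\leqslant C|y_\mu|^3$$

because $|y_\mu|\leqslant1$ and $|\chi(\gamma)|\leqslant1$. By (2.4), the step costs at most $Cqe^{-J}|y_\mu|^3$. Summing gives $|R-R_G|\leqslant Cqe^{-J}Y$, which is (i).

(ii) Take $\xi^1=1$ and $\xi^2=2$. The colors then have relative weights $e^{S/2}$, $e^{-S/2}$ and $e^{U_\gamma-a}$ for $\gamma\geqslant3$. Consider the event

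$$E=\{|S|\leqslant1,\ |U_3-tV|\leqslant1,\ U_\gamma\leqslant a\text{ for all }\gamma\geqslant4\}$$

On $E$ every weight is at most $e$, because $tV\leqslant a$. Also $U_3-a\geqslant t(U_3-a)-1$ on $E$, because either $t=1$ or $tV=a$. Let $\tilde{\mathbb P}$ be the law with density proportional to $e^{tU_3}$. By (5.5),

$$A\geqslant\kappa\,\mathbb E[\rho_1\rho_2\rho_3;E]\geqslant cq^{-3}\,\mathbb E[e^{t(U_3-a)};E]\geqslant cq^{-3}e^{-J}\,\tilde{\mathbb P}(E)$$

For $\gamma\geqslant4$, apply (5.5) to $t(U_3+U_\gamma)$, whose variance is $8t^2V/3$. This gives

$$\tilde{\mathbb P}(U_\gamma>a)\leqslant Ce^{-ta+5t^2V/6}\leqslant Ce^{-ta/6}$$

which is negligible since $ta=\min(a,a^2/V)\geqslant cq$.

Under $\tilde{\mathbb P}$ the summands of $(S,U_3)$ are still independent. Up to errors $O(|y_\mu|^3)$, the one with index $\mu$ has mean $(0,3ty_\mu^2/2q)$ and covariance $(y_\mu^2/q)\,\mathrm{diag}(2,3/2)$. Fix a smooth function lying between the indicators of $[-\frac12,\frac12]^2$ and $[-1,1]^2$, and evaluate it at $(S,U_3-tV)$. Replacing the summands one at a time by Gaussians with these means and covariances changes its expectation by $O(Y)$. Hence

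$$\tilde{\mathbb P}(|S|\leqslant1,\ |U_3-tV|\leqslant1)\geqslant\frac c{1+s^2}-CY$$

Thus $\tilde{\mathbb P}(E)\geqslant cb^{-2}$, which proves (ii). ∎

Now let $x=(a,a,y)$ be a transition state in $\mathbb R^p$, and put

$$\zeta=T_\infty-T_p=\Gamma_p-\Gamma_\infty$$

By Lemma 4.1 and the Cauchy–Schwarz inequality, there is an absolute $c_2>0$ such that

$$R\leqslant qe^{-a/2}+\mathbb E\big[\ln q+2\|g\|_\infty;\ \|g\|_\infty>a/4\big]\leqslant r\equiv e^{-c_2q}$$

Since $|y|\leqslant b$, Lemma 4.2 gives $\kappa\Delta(y)\geqslant b^{-5}Q$. Combining (5.3) and (5.4), we obtain

$$\kappa\,\frac{(a-b/2)^2}b+\kappa\,[W_*-W(s)]+b^{-5}Q\leqslant\zeta+r\tag{5.6}$$

**Lemma 5.2.** (i) If $\zeta\leqslant b^{-3}$, then $Q\geqslant b^{-4}/p$.

(ii) If $\zeta\leqslant r$, then $Y$ is negligible, $2J=\varphi+O(1)$, and

$$\Psi_G(a,s)-\Psi(x)\geqslant b^{-5}Q-b^3e^{-\varphi/2}\sqrt Q\tag{5.7}$$

*Proof.* (i) From $u^2/8-u^4/192\leqslant\ell(u)\leqslant u^2/8$ and $b\geqslant2q+1$ we get

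$$\frac{s^2}{4b}-\frac{s^4}{16}\leqslant W(s)\leqslant\frac{s^2}4$$

Taking $s^2=2/b$ shows that $W_*\geqslant1/4b^2$. By (5.6), the transition state has $W(s)\geqslant1/8b^2$. Hence $|y|^2=qs^2\geqslant b^{-2}$, and $Q\geqslant|y|^4/p\geqslant b^{-4}/p$.

(ii) By (5.6), $a-b/2$ and $Q$ are negligible, and so is $Y\leqslant b\sqrt Q$. To locate $s$, write $\ell(u)=|u|/2-\ln2+\ln(1+e^{-|u|})$. This gives

$$W(s)=\text{const}-\frac{(s-s_1)^2}{2\sqrt\pi\,s_1}+k(s),\qquad s_1=\frac b{q\sqrt\pi},\qquad k(s)=\mathbb E\ln\big(1+e^{-\sqrt2s|X|}\big)$$

We have $|k'(s)|\leqslant C/(1+s)^2$, and so

$$|k(s)-k(s_1)|\leqslant\frac{C|s-s_1|}{(1+s)(1+s_1)}$$

Since $W(s_1)-W(s)\leqslant3r$ by (5.6), it follows that

$$(s-s_1)^2\leqslant\frac{C|s-s_1|}{1+s}+Cbr$$

Hence $|s-s_1|\leqslant C/(1+s)$, and $V=3b^2/2\pi q^2+O(1)$. The function $2J$ is Lipschitz in $(a,V)$ and equals $\varphi$ at $(b/2,\,3b^2/2\pi q^2)$. Thus $2J=\varphi+O(1)$. Lemma 5.1(i) now gives (5.7). ∎

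*Proof of Theorem 2(ii).* We begin with the lower bounds. Let $2\leqslant p\leqslant b^{-21}e^\varphi$. We claim that $\zeta\geqslant b^{-10}/p$.

We may assume $\zeta\leqslant b^{-3}$, so that $Q\geqslant b^{-4}/p$. If $\zeta>r$, then (5.6) gives $\zeta\geqslant b^{-5}Q/2$. If $\zeta\leqslant r$, then by (5.4) $\zeta$ is at least the right-hand side of (5.7). Since $Q\geqslant b^{17}e^{-\varphi}$, this is again at least $b^{-5}Q/2$. The claim follows. It gives the lower bound in (5.1), and it shows that $p^*>b^{-21}e^\varphi$.

Next let $p\geqslant p^*$, so that $\zeta=0$. By Lemmas 4.1, 5.2(ii) and 5.1(ii),

$$A(x)\geqslant b^{-C}e^{-\varphi/2}$$

Put $\delta=c_1e^{-12}A(x)/q$. Suppose that two nonzero coordinates $u,v$ of $y$ have modulus at most $\delta/2$, and let $z$ be $x$ with these two removed. By (2.4), $A(z)\geqslant e^{-12}A(x)$. By Lemma 3.1, replacing $(u,v)$ with $(\sqrt{u^2+v^2},0)$ strictly increases $\Psi$. The new point is still in $\mathscr T_p$, a contradiction.

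The number $n$ of nonzero coordinates of $x$ therefore satisfies

$$n\leqslant3+4b^2/\delta^2\leqslant b^Ce^\varphi$$

Deleting the zero coordinates shows that $T_n=T_\infty$, so $p^*\leqslant n$ by Proposition 4.3. This proves the bounds on $p^*$ and on $n$.

For the upper bound in (5.1), keep this optimal $x=(a,a,y)$. Minimizing the right-hand side of (5.7) over $Q$ gives

$$T_\infty\leqslant\Psi_G(a,s)+b^{11}e^{-\varphi}$$

Let $b^6+2\leqslant p'\leqslant e^\varphi$. Replace $y$ by the vector of the same norm with $p'-2$ equal positive coordinates. For this vector, $Y\leqslant b^3/\sqrt{p'-2}\leqslant1$ and $Q\leqslant b^4/(p'-2)$. Lemmas 4.2 and 5.1(i) give $T_{p'}\geqslant\Psi_G(a,s)-b^C/p'$, so $T_\infty-T_{p'}\leqslant b^C/p'$.

To treat smaller $p'$, note that

$$\Psi(te_1)=\kappa(t-t^2/2b)+\ln(1+(q-1)e^{-t})$$

Since $s_0\geqslant1/2$, this gives $\Psi_{\max}=\kappa b/2+O(e^{-cq})$. As $T_2\geqslant0$, we get $\Gamma_2\leqslant b$, which suffices for $p'<b^6+2$.

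Finally, (5.3), (5.4) and $R\leqslant r$ give $T_\infty=\kappa(b/4+\ln2+W_*)+O(r)$. Together with the value of $\Psi_{\max}$, this is (5.2). ∎

## 6. LIFETIME OF A MEMORY AND TAILS OF THE OVERLAPS

We now fix $q$ and $b$ and let $N\to\infty$, with $2\leqslant p(N)=o(N)$. This includes the regime of ref. 11.

Let $\sigma(t)$ be the heat bath dynamics: at each step a uniformly chosen neuron is resampled from its conditional Gibbs distribution. We start it in the first memory. That is, the $\sigma_i(0)$ are independent, and each equals $\xi_i^1$ with probability $s_0$ and is uniform on $\mathscr S$ otherwise. Let $\tau$ be the first time at which $|m(\sigma(t))-\kappa s_0e_\mu|\leqslant d$ for some $\mu\neq1$.

**Theorem 3.** Assume (1.2), and let $d>0$ be small enough, depending on $q$ and $b$. For almost all patterns,

$$N^{-1}\ln\tau-\Gamma_{p(N)}\to0\qquad\text{in probability}$$

In particular, if $p(N)\to\infty$, then $N^{-1}\ln\tau$ converges in probability to $\Gamma_{p^*}$. For any fixed $2\leqslant p<p^*$ the limit is strictly larger.

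**Theorem 4.** Let $b=b(q)$ satisfy (4.1), and fix a large $q$. Let $D_\varepsilon$ be the set of configurations whose two largest overlaps differ by at most $\varepsilon$. For almost all patterns,

$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\big|N^{-1}\ln\mathscr G(D_\varepsilon)+\Gamma_{p(N)}\big|=0$$

The proofs combine familiar tools: uniform self-averaging as in ref. 6, comparison with product measures in the spirit of ref. 3, and a path argument as in ref. 15.

Put $h_i(x)=\sum_\mu x_\mu\chi(\xi_i^\mu)$ and $\nu_x=\bigotimes_i\rho(h_i(x))$. The initial law is $\nu_{x^1}$. Let $\Psi_N$ be (2.1) with the expectation replaced by the average over sites, and let $Z=\sum_\sigma e^{-\beta H(\sigma)}$. Completing the square gives, for all $x$ and $\sigma$,

$$Z\,\mathscr G(\sigma)=\exp\Big\{N\Psi_N(x)+\frac N{2\lambda}|x-\lambda m(\sigma)|^2\Big\}\,\nu_x(\sigma)\tag{6.1}$$

**Lemma 6.1.** Almost surely, $\max_\sigma|m(\sigma)|\leqslant2$ for large $N$, and $\Psi_N-\Psi\to0$ uniformly on balls of fixed radius about the origin. Uniformly for $x$ in such a ball and for $D\subset\mathscr S^N$,

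$$\mathscr G\geqslant e^{N[\Psi(x)-\Psi_{\max}]-o(N)}\,\nu_x\tag{6.2}$$

$$\mathscr G(D)\leqslant\exp\Big\{N\Big[\max_{\sigma\in D}\Psi(\lambda m(\sigma))-\Psi_{\max}\Big]+o(N)\Big\}\tag{6.3}$$

Moreover, $\nu_{x^\mu}(|m-\kappa s_0e_\mu|>d)\to0$ for every $d>0$.

*Proof.* For bounded $x$, Hoeffding's inequality shows that $h_i(x)$ is sub-Gaussian uniformly in $p$. By Bernstein's inequality, the site averages of $|h_i(x)|^2$ and of $L(h_i(x))$ deviate from their means by a fixed amount with probability exponentially small in $N$. A net of fixed mesh in a ball has $e^{O(p)}=e^{o(N)}$ points, so the Borel–Cantelli lemma applies on such nets.

A $1/4$-net of the unit sphere gives $N^{-1}\sum_i|h_i(x)|^2\leqslant4|x|^2$ for all $x$. This implies $|m|\leqslant2$, and it makes the $\Psi_N$ uniformly Lipschitz on balls. Uniform convergence follows.

Cover $\lambda m(D)$ by $e^{O(p)}$ balls of small fixed radius centered in $\lambda m(D)$. Sum (6.1) over each ball, with $x$ its center, and then let the radius tend to zero. This gives

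$$Z\,\mathscr G(D)\leqslant\exp\{N\max_D\Psi(\lambda m)+o(N)\}$$

In particular $Z\leqslant e^{N\Psi_{\max}+o(N)}$. Summing (6.1) with $x=x^1$ gives the matching lower bound on $Z$. Now (6.2) and (6.3) follow. For the last claim, sum (6.1) with $x=x^\mu$ over the event in question. Its probability is at most $e^{-N\lambda d^2/2+o(N)}$. ∎

*Proof of Theorem 3.* Since $\Gamma_\infty>0$, we can choose $d$ so that $\Psi>\Psi_{\max}-\Gamma_\infty\geqslant c_p$ within distance $\lambda d$ of each $x^\mu$, for all $p$. Fix a small $\varepsilon>0$.

We first bound $\tau$ from below. With probability tending to one, $\lambda m(\sigma(0))$ is within $\lambda d$ of $x^1$. Join $x^1$, the points $\lambda m(\sigma(t))$ for $t\leqslant\tau$, and the point $x^\mu$ that is approached at time $\tau$ by segments. This path contains a point with $\Psi\leqslant c_p$, which cannot lie on the first or the last segment. The other segments have length at most $\lambda\sqrt p/N$. So the chain has visited

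$$D=\{\sigma:\Psi(\lambda m(\sigma))\leqslant c_p+\varepsilon\}$$

by time $\tau$. By (6.2), $\nu_{x^1}\leqslant e^{o(N)}\mathscr G$. Stationarity of $\mathscr G$ and (6.3) give

$$P\big(\tau\leqslant e^{N(\Gamma_p-2\varepsilon)}\big)\leqslant o(1)+e^{N(\Gamma_p-2\varepsilon)+o(N)}\mathscr G(D)\to0$$

For the upper bound, let $\mathsf P$ be the transition operator. Its Dirichlet form is

$$\mathscr E(f)=\langle f,(1-\mathsf P)f\rangle_{\mathscr G}=\frac1N\sum_i\min_{f_i}\mathscr G\big((f-f_i)^2\big)$$

where $f_i$ ranges over functions that do not depend on $\sigma_i$. The Efron–Stein inequality for the product measure $\nu_x$, together with (6.2), gives

$$\mathrm{Var}_{\nu_x}f\leqslant e^{N[\Psi_{\max}-\Psi(x)]+o(N)}\mathscr E(f)$$

Choose a polygonal path from $x^1$ to $x^2$ on which $\Psi\geqslant c_p-\varepsilon$. By Theorem 1, finitely many paths serve for all $p$. Divide the path into $O(N)$ steps of length at most $1/N$. For consecutive points $x,x'$ we have $\nu_{x'}\leqslant e^4\nu_x$, because $|m|\leqslant2$. Hence $|\nu_{x'}f-\nu_xf|\leqslant e^4(\mathrm{Var}_{\nu_x}f)^{1/2}$. Summing along the path,

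$$(\nu_{x^1}f-\nu_{x^2}f)^2\leqslant e^{N(\Gamma_p+\varepsilon)+o(N)}\mathscr E(f)\tag{6.4}$$

Take $t_N=e^{N(\Gamma_p+2\varepsilon)}$ and $f(\sigma)=E_\sigma(1+1/t_N)^{-\tau}$. Then $f=1$ on the target set, and $(1-\mathsf P)(1-f)=f/t_N$ off it. Thus $\mathscr E(f)=\mathscr E(1-f)\leqslant1/t_N$. Lemma 6.1 gives $\nu_{x^2}f\to1$, so (6.4) gives $\nu_{x^1}f\to1$. Since $(1+1/t_N)^{-t_N}\leqslant1/2$, we conclude that $P(\tau>t_N)\to0$. ∎

*Proof of Theorem 4.* If $\sigma\in D_\varepsilon$, then $\lambda m(\sigma)$ is within $\lambda\varepsilon$ of a permuted copy of $\mathscr T_p$. The upper bound on $\mathscr G(D_\varepsilon)$ follows from (6.3) and Proposition 4.3.

For the lower bound, let $x$ be a transition state. The function $\mathbb EL(h(\cdot))$ has gradient $x/\lambda$ at $x$, and its Hessian is everywhere at most the identity. By Lemma 6.1, uniformly over unit vectors $\theta$,

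$$\nu_x\big(e^{\varepsilon N\theta\cdot(m-x/\lambda)}\big)\leqslant e^{N\varepsilon^2/2+o(N)}$$

Markov's inequality and a union bound over a $1/2$-net of the unit sphere give $\nu_x(|m-x/\lambda|>2\varepsilon)\to0$. Hence $\nu_x(D_{4\varepsilon})\to1$. By (6.2) and Proposition 4.3, $\mathscr G(D_{4\varepsilon})\geqslant e^{-N\Gamma_p-o(N)}$. ∎
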